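\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\av}{\mathrm{av}}
\newcommand{\Oh}{\mathcal{O}}

\title{Event-Triggered Newton-Based Extremum Seeking for Scalar Quadratic Maps:
A Proof by Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rodrigues, Oliveira, Krsti\'c and Tabuada derived stability estimates for
event-triggered Newton-based extremum seeking on a scalar quadratic map from an
averaging theorem for differential inclusions. We prove these estimates, with the
same decay rates, from one elementary comparison lemma. It is applied once to the
reciprocal of the Riccati state and once to the parameter error. The setting is
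theirs: a large dither frequency $\omega$, initial data near the equilibrium, a
gradient estimate without its quadratic term, and a trigger weight $\beta>|H^*|$,
where $H^*$ is the Hessian. If the sampling error obeys the average trigger named
in their theorem, the input residual is $a+\Oh(1/\omega)$, where $a$ is the dither
amplitude. If it obeys the trigger on the measured signal, the residual gains a
multiple of $(a|H^*|+2|Q^*|/a)/\beta$, where $Q^*$ is the extremum value. An example
shows that this triggering inequality does allow errors of order $1/a$. The bound
on the Riccati state has leading factor one for initial errors up to
$\omega^{-1/2}$, and an explicit factor otherwise.
\end{abstract}

\noindent\emph{Keywords:} Extremum Seeking, Event-Triggered Control, Newton Method,
Comparison Principle, Practical Stability.

\section{Introduction}

Extremum seeking locates the optimum of an unknown map by probing its input with a
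periodic signal and demodulating its output. The method goes back to Leblanc
\cite{Leb}, and its stability theory to Krsti\'c and Wang \cite{KW}. Gradient
schemes converge at a rate set by the unknown Hessian. Newton schemes
\cite{MMB,GKN} remove this dependence, in the case of \cite{GKN} by estimating the
inverse Hessian with a Riccati filter.

Event-triggered control saves communication by refreshing the actuator only when
the sampling error crosses a threshold \cite{Tab}. It was combined with gradient
extremum seeking in \cite{ROHDK}, and a treatment by hybrid systems is given in
\cite{AP}. Rodrigues, Oliveira, Krsti\'c and Tabuada \cite{ROKT} introduced the
Newton version for scalar maps. Their proof linearizes an average system, chains
Lyapunov estimates across events, and returns to the oscillating loop through
Plotnikov's averaging theorem for differential inclusions \cite{Plo}. Their
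multivariable sequel \cite{ROKT2} also rests on averaging for discontinuous systems.

Proofs without an averaging theorem are known for gradient schemes. Yang and
Fridman \cite{YF} treat the case without events by a time-delay transformation and
variation of constants. The work closest to ours is by Rodrigues, Oliveira,
Krsti\'c and Jiang \cite{ROKJ1,ROKJ2}. They put an offset in the trigger, subtract
a primitive of the oscillating forcing, prove a Lyapunov inequality over one
period, iterate it, and close the loop by a small-gain argument. Unlike
\cite{ROKT}, they keep the quadratic term of the gradient estimate. Their scalar
result needs a relative threshold below $1/48$ and has an overshoot factor $4$.
Both papers leave the Newton scheme for future work.

In this paper we prove Theorem~1 of \cite{ROKT} by pointwise comparison, for the
model used there and under the condition $\beta>|H^*|$ used in its proof. Two
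observations reduce the loop to scalar linear equations. First, the reciprocal of
the Riccati state is a linear low-pass filter; this is how the Riccati equation
was obtained in \cite{GKN}. Second, a relative sampling error is a perturbation of
the gain, as in the sector-bound treatment of quantizers \cite{FX}. One short
lemma then handles both equations. It combines an integrating factor with the
classical subtraction of a primitive \cite[Ch.~10]{Kha}, also used in
\cite{ROKJ1}. No averaging theorem, linearization of the filter, recursion over
periods or small-gain argument is needed.

The statement in \cite{ROKT} does not say what its constants depend on, and it
names the average trigger although the controller runs on the measured one. We
cover both triggers and give the coefficients of $a$ explicitly. We also show that
some stronger readings of the statement are false (Remark~\ref{rem:limits}).

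\medskip
\noindent\emph{Notation:} We abbreviate $H=H^*$ and $s=\sin(\omega t)$, and write
$x$ for the estimation error called $\tilde\theta$ in \cite{ROKT}. Constants
denoted by $C$, or implied by $\Oh(\cdot)$ in our estimates, may depend on the map,
on $a,K,\omega_r,\sigma,\beta$, and on the radius $R$ in Theorem~\ref{thm}. They do
not depend on $\omega$, on time, or on the solution. Relations involving
derivatives hold almost everywhere.

\section{Problem Formulation}

The map and its probed input are
\begin{equation}\label{eq:map}
y=Q^*+\frac H2(\theta-\theta^*)^2,\qquad \theta=\theta^*+x+as,
\end{equation}
where $Q^*$, $\theta^*$ and $H\neq0$ are unknown.

\subsection{Gradient Estimate}

Following \cite[eq.~(8)]{ROKT}, the gradient estimate is the demodulated output
$asy$ with the term $asHx^2/2$ removed:
\begin{equation}\label{eq:G}
\hat G=a^2Hs^2x+g,\qquad g=aQ^*s+\tfrac12a^3Hs^3 .
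\end{equation}
Note that $g$ is a linear combination of $\sin(\omega t)$ and $\sin(3\omega t)$.
The removed term is discussed in Remark~\ref{rem:quad}.

\subsection{Hessian Estimate and Riccati Filter}

The Hessian estimate is $\hat H=-8a^{-2}\cos(2\omega t)\,y$. Substituting
\eqref{eq:map} gives
\begin{equation}\label{eq:H}
\hat H-H=H\cos(4\omega t)-\Big(2H+\frac{8Q^*+4Hx^2}{a^2}\Big)\cos(2\omega t)
-\frac{4Hx}{a}\big(\sin(3\omega t)-\sin(\omega t)\big).
\end{equation}
The inverse Hessian is estimated by $\Gamma$, with error $\tilde\Gamma=\Gamma-1/H$,
where
\begin{equation}\label{eq:Gamma}
\dot\Gamma=\omega_r\Gamma-\omega_r\hat H\Gamma^2 .
\end{equation}

\section{Event-Triggered Emulation of the Newton Law}

On $[t_k,t_{k+1})$ the actuator holds $\dot x=-K\Gamma(t_k)\hat G(t_k)$. In terms of
the sampling error $e(t)=\Gamma(t_k)\hat G(t_k)-\Gamma(t)\hat G(t)$, this reads
\begin{equation}\label{eq:x}
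\dot x=-K\Gamma\hat G-Ke .
\end{equation}
Equations \eqref{eq:G}--\eqref{eq:x} form the closed loop \cite[eq.~(31)]{ROKT}.
There $\hat G$ is carried as a third state by differentiating \eqref{eq:G}, which
we do not need to do. A \emph{solution} is a locally Lipschitz pair $(x,\Gamma)$,
with a measurable $e$, satisfying these equations on an interval that starts at $0$.

\begin{definition}\label{def:meas}
The \emph{measured trigger} with offset $\epsilon\ge0$ is given by $t_0=0$ and
\[
t_{k+1}=\inf\{t>t_k:\ \beta|e(t)|>\sigma|\hat G(t)|+\epsilon\},
\qquad \inf\emptyset=\infty .
\]
\end{definition}

The rule in \cite{ROKT} has $\epsilon=0$. A positive offset is a standard way to
keep events apart \cite{BH,ROKJ1}.

\section{Closed-Loop Average System}

Put
\[
\mu=\frac{a^2K}{2},\qquad \lambda=(1-\sigma)\mu,\qquad \kappa=\frac{\sigma|H|}{\beta}.
\]
In the original time $t$, the linearized average system
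\cite[eqs.~(42)--(45)]{ROKT} is
\begin{equation}\label{eq:av}
\dot x_\av=-\mu x_\av-Ke_\av,\qquad
\dot{\tilde\Gamma}_\av=-\omega_r\tilde\Gamma_\av,\qquad
\hat G_\av=\tfrac12a^2Hx_\av .
\end{equation}
Here $\Gamma_\av=1/H+\tilde\Gamma_\av$ and
$e_\av(t)=\Gamma_\av(t_k)\hat G_\av(t_k)-\Gamma_\av(t)\hat G_\av(t)$ on
$[t_k,t_{k+1})$. We start \eqref{eq:av} from $(x(0),\tilde\Gamma(0))$. It has its own
event times.

\begin{definition}\label{def:av}
The \emph{average trigger} is given by $t_0=0$ and
\[
t_{k+1}=\inf\{t>t_k:\ \beta|e_\av(t)|>\sigma|\hat G_\av(t)|\}.
\]
\end{definition}

The two triggers remain different as $\omega\to\infty$. At the optimum the average
threshold vanishes, whereas the measured one contains $\sigma|g|$, whose amplitude
does not depend on $\omega$.

\section{Stability Analysis}

We make the following assumptions.
\begin{description}
\item[(H1)] $a,K,\omega_r>0$ and $0<\sigma<1$.
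\item[(H2)] $\beta>|H|$, that is, $\kappa<\sigma$.
\end{description}
Condition (H2) is imposed in \cite[eq.~(A.2)]{ROKT}. The remaining assumptions of
that paper say which quantities are available to the designer and that there are
no delays; they are built into the model. The error in \eqref{eq:x} may satisfy
either of two bounds.
\begin{description}
\item[(E1)] $\beta|e|\le\sigma|\hat G_\av|$ at all times. In this case set $c=1$.
\item[(E2)] $\beta|e|\le\sigma|\hat G|+1/\omega$ at all times. In this case set
$\displaystyle c=1+\frac{\sigma}{1-\sigma}\cdot\frac{|H|+2|Q^*|/a^2}{\beta}$.
\end{description}
Case (E1) includes $e=e_\av$. It treats $e$ as an input governed by the average
trigger, as the averaging step in \cite{ROKT} does. Case (E2) describes the
implemented controller. It includes Definition~\ref{def:meas} for
$0\le\epsilon\le1/\omega$, and any continuation past an accumulation of events
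that respects the triggering inequality.

\begin{theorem}\label{thm}
Assume \textup{(H1)} and \textup{(H2)}.

\textup{(i)} Under the average trigger, each solution of \eqref{eq:av} exists for
all $t\ge0$ and has a positive minimum inter-event time. The system is
exponentially stable:
\begin{equation}\label{eq:avbound}
|x_\av(t)|\le\exp(-\lambda t)|x(0)|,\qquad
\tilde\Gamma_\av(t)=\exp(-\omega_rt)\tilde\Gamma(0).
\end{equation}

\textup{(ii)} For every $R>0$ there are $\omega_0$ and $C$ with the following
property. Let
\[
\omega\ge\omega_0,\qquad |x(0)|\le R,\qquad
\Big|\frac1{H\Gamma(0)}-1\Big|\le\frac{\sigma-\kappa}{2}.
\]
Then every solution of \eqref{eq:G}--\eqref{eq:x} that obeys \textup{(E1)} or
\textup{(E2)} satisfies, wherever it is defined,
\begin{align}
|\theta(t)-\theta^*|&\le\exp(-\lambda t)|\theta(0)-\theta^*|+ca+\frac C\omega,
\label{eq:T1}\\
|y(t)-Q^*|&\le\exp(-\lambda t)|y(0)-Q^*|
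+\Big(1+\frac{2R}{a}\Big)|H|c^2a^2+\frac C{\omega^2},\label{eq:T2}\\
|\tilde\Gamma(t)|&\le m\exp(-\omega_rt)|\tilde\Gamma(0)|+\frac C\omega .\label{eq:T3}
\end{align}
Here $m=1$ if $|\tilde\Gamma(0)|\le\omega^{-1/2}$, and
$m=\max\{1,1/(H\Gamma(0))\}$ otherwise. The solution exists for all $t\ge0$ if
$e=e_\av$. It also does so, with a positive minimum inter-event time, under the
measured trigger with $\epsilon=1/\omega$.
\end{theorem}

The proof is in Appendix~\ref{app}.

Theorem~1 of \cite{ROKT} fixes a large $\omega$ and then takes $x(0)$ and
$\tilde\Gamma(0)$ small. It asserts local exponential stability of \eqref{eq:av},
and \eqref{eq:T1}--\eqref{eq:T3} with $m=1$ and residuals $\Oh(a+1/\omega)$,
$\Oh(a^2+1/\omega^2)$ and $\Oh(1/\omega)$. This is the case $R=a$,
$|\tilde\Gamma(0)|\le\omega^{-1/2}$ of Theorem~\ref{thm}. Under (E1), the
coefficients of $a$ and $a^2$ are then $1$ and $3|H|$. Under (E2), they are $c$ and
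$3|H|c^2$, and $c\le1/(1-\sigma)$ whenever $\beta\ge|H|+2|Q^*|/a^2$.

\begin{remark}\label{rem:limits}
We do not claim the following three stronger statements, because they are false.

(a) \emph{Under \textup{(E2)}, with $\beta$ and $Q^*\ne0$ fixed, $c$ can be chosen
independently of $a$.} Proposition~\ref{prop} below refutes this. A term
proportional to $|Q^*|/a$ also occurs in the upper bound of \cite{ROKJ1} for the
gradient scheme.

(b) \emph{One can take $m=1$ on a neighborhood of $1/H$ that does not depend on
$\omega$.} Fix $t>0$ and an admissible $\Gamma(0)$ with $H\Gamma(0)<1$. The fraction
in \eqref{eq:exact} then exceeds $1$, and letting $\omega\to\infty$ gives a
contradiction.

(c) \emph{The measured trigger with $\epsilon=0$ has a positive minimum inter-event
time.} This is asserted in the appendix of \cite{ROKT}, though not in its theorem.
Since $\hat G(0)=0$, the first held value is zero, so $x$ is constant and
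$e=-\Gamma\hat G$. For small $t>0$ we have $\hat G\neq0$ by \eqref{eq:G}, and
$\beta|\Gamma|>\sigma$ for the initial data of Theorem~\ref{thm}(ii). Hence
$t_1=t_0$, and an offset or a restart convention is needed. That events accumulate
at the zeros of $\hat G$ was noted for the gradient scheme in \cite{ROKJ1}.
\end{remark}

\section{A Worst-Case Example}

This section justifies Remark~\ref{rem:limits}(a) and is not used in the proof of
Theorem~\ref{thm}. We run the measured trigger with $\epsilon=0$ and restart it
after each zero of $s$. Let $\phi\in[0,\pi)$ be the phase $\omega t$ modulo $\pi$.
A \emph{restart at $\phi_0$} applies continuous feedback ($e=0$) for $\phi\le\phi_0$,
takes a sample at $\phi_0$, and follows Definition~\ref{def:meas} for the rest of
the half period. Thus $\beta|e|\le\sigma|\hat G|$ throughout.

\begin{proposition}\label{prop}
Fix $Q^*\neq0$, $\bar\phi\in(0,\pi/2)$, and $H,K,\omega_r,\sigma,\beta$ as in
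\textup{(H1)} and \textup{(H2)}. There is $\gamma>0$ such that, for every small $a$
and every $\omega$ large enough depending on $a$, some solution with restarts at
phases at most $\bar\phi$ starts from $x(0)=\tilde\Gamma(0)=0$ and reaches
$|x|=\gamma/a$.
\end{proposition}

\begin{proof}
Consider first a model in which $\sin\phi$ is sampled whenever the held value $h$
satisfies $|h-\sin\phi|>\kappa\sin\phi$. Fix $N\ge1$ with
$(1-\kappa)^N\le\sin\bar\phi$. For $L\in(1-\kappa,1)$, restart at $\arcsin\ell_0$,
where $\ell_0=L(1-\kappa)^N$. The later samples $\ell$ are $L(1-\kappa)^j$,
$j=N-1,\dots,0$, on the rising side, and $L(1+\kappa)^{-j}$, $j\ge1$, on the falling
side. At each of them $h$ jumps by $\pm\kappa\ell$ and $\pi/2-\phi=\pm\arccos\ell$,
with the same sign. Integration by parts gives
\[
I(L):=\int_0^\pi h\,d\phi=\int_0^{\ell_0}\arccos v\,dv+\kappa\sum_\ell\ell\arccos\ell .
\]
As $L\uparrow1$, the derivative of the term $\ell=L$ tends to $-\infty$, while the
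derivative of the rest stays bounded. So there are $L_+,L_-$ with $I(L_+)\ne I(L_-)$.

In the closed loop, use the restart phase of $L_\pm$ on the half periods where
$s=\pm\sin\phi$. While $|x|\le\gamma/a$, \eqref{eq:G} and \eqref{eq:T3} give
\[
\hat G=\pm aQ^*\sin\phi\,(1+o(1)),\qquad H\Gamma=1+o(1),
\]
where $o(1)$ is uniformly small once $\gamma$ and $a$ are small and then $\omega$ is
large. In particular $\hat G$ has no zero inside a half period, so events cannot
accumulate there and the solution is well defined.

After division by $\pm aQ^*/H$, the sampled signal and its threshold are uniformly
close to those of the model. In the model, $\kappa\sin\phi-|h-\sin\phi|$ is positive
between events and, with $h$ kept fixed, changes sign at the next event. By
induction, each event phase and each sample converges to its model value. The
normalized held signal is bounded and the model events tend to $\pi$, so its
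integral is $I(L_\pm)+o(1)$. Every full period therefore changes $x$ by
\[
-\frac{KaQ^*}{H\omega}\big(I(L_+)-I(L_-)+o(1)\big).
\]
These increments have one sign and are bounded away from zero, so $|x|$ reaches
$\gamma/a$.
\end{proof}

\section{Conclusion}

For the scalar model of \cite{ROKT} with $\beta>|H^*|$ and a fast dither, the local
stability estimates follow from one comparison lemma, with no loss in the decay
rates. The proof also separates the two triggers. The average one adds nothing to
the residual $a+\Oh(1/\omega)$. The measured triggering inequality permits a bias of
order $1/a$ when $Q^*\ne0$ and $\beta$ is fixed, and choosing
$\beta\ge|H^*|+2|Q^*|/a^2$ brings that bias down to order $a$.

\appendix
\section{Proof of Theorem~\ref{thm}}\label{app}

Part A proves the estimates wherever the solutions are defined. Part B proves the
claims about existence and inter-event times.

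\subsection*{A. Stability Analysis}

\begin{lemma}\label{lem}
On an interval $[0,T]$, let $w,b,h_j$ be Lipschitz and $p,d$ bounded and
measurable. Suppose that
\[
\dot w=-pw+d+f,\qquad p\ge p_0>0,\qquad f=\sum_jh_j(t)\sin(n_j\omega t+\varphi_j),
\]
where the sum is finite, $n_j\ge1$, $\sum_j|h_j|\le M$ and $\sum_j|\dot h_j|\le M$.
If $|w(0)|\le b(0)$ and $|d|\le\dot b+pb$, then $|w|\le b+(2+1/p_0)M/\omega$ on $[0,T]$.
\end{lemma}

\begin{proof}
Let $\varepsilon=M/\omega$ and $F=-\sum_jh_j\cos(n_j\omega t+\varphi_j)/(n_j\omega)$,
so that $|F|\le\varepsilon$ and $|f-\dot F|\le\varepsilon$. For either sign,
$v=b+(1+1/p_0)\varepsilon\pm(w-F)$ satisfies $v(0)\ge0$ and
\[
\dot v+pv=(\dot b+pb\pm d)+p(\varepsilon\mp F)
+\big(p\varepsilon/p_0\pm(f-\dot F)\big)\ge0 .
\]
Hence $v\exp(\int_0^tp)$ is nondecreasing, and $v\ge0$.
\end{proof}

\emph{The average system.} As in \cite{Tab,ROKT}, the trigger gives
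$K|e_\av|\le\kappa\mu|x_\av|$. Since $\kappa<\sigma<1$,
\begin{equation}\label{eq:two}
-2\mu x_\av^2\le x_\av\dot x_\av\le-\lambda x_\av^2 .
\end{equation}
This and \eqref{eq:av} give \eqref{eq:avbound}.

\medskip
\emph{A box for the closed loop.} Let $\omega\ge1$, $r=(c-1)a$ and
$z=1/(H\Gamma)-1$. Consider any interval $[0,T]$ on which
\begin{equation}\label{eq:box}
|x|\le R+r+1,\qquad |z|\le\sigma-\kappa .
\end{equation}
On this interval
\begin{equation}\label{eq:gain}
H\Gamma=\frac1{1+z}\ge1-z\ge1-\sigma+\kappa .
\end{equation}
Moreover $\Gamma,\hat G,\hat H,e$ are $\Oh(1)$, and hence so are $\dot x$ and
$\dot\Gamma$. Lemma~\ref{lem} therefore applies, with $M=\Oh(1)$ independent of $T$,
whenever the $h_j$ are fixed polynomials in $x$ and $\Gamma$. By \eqref{eq:G} and
\eqref{eq:H}, each term in square brackets below is an $f$ of this kind.

\medskip
\emph{The filter.} By \eqref{eq:Gamma},
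\[
\dot z=-\omega_rz+\big[\omega_r(\hat H-H)/H\big].
\]
The lemma, with $w=z-\exp(-\omega_rt)z(0)$, $p=\omega_r$ and $b=d=0$, gives
\begin{equation}\label{eq:z}
z(t)=\exp(-\omega_rt)z(0)+\Oh(1/\omega).
\end{equation}

\emph{The parameter error.} Under (E1), use $2s^2=1-\cos(2\omega t)$ to write
\eqref{eq:x} as
\[
\dot x=-px-Ke+\big[\mu H\Gamma x\cos(2\omega t)-K\Gamma g\big],\qquad
p=\mu H\Gamma\ge\lambda+\kappa\mu .
\]
Take $b=\exp(-\lambda t)|x(0)|$. By \eqref{eq:avbound},
$K|e|\le\kappa\mu b\le\dot b+pb$.

Under (E2), put $\delta=\sigma e\operatorname{sgn}(\hat G)/(\sigma|\hat G|+1/\omega)$.
Then $e=\delta\hat G+e_0$ with $|\delta|\le\sigma/\beta$ and $|e_0|\le1/(\beta\omega)$.
By \eqref{eq:gain}, $H(\Gamma+\delta)\ge1-\sigma$. Now \eqref{eq:x} becomes
\begin{gather*}
\dot x=-px-K(\delta g+e_0)+\big[\lambda x\cos(2\omega t)-K\Gamma g\big],\\
p=2\mu H(\Gamma+\delta)s^2+\lambda\cos(2\omega t)
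\ge\lambda\big(2s^2+\cos(2\omega t)\big)=\lambda .
\end{gather*}
Take $b=\exp(-\lambda t)|x(0)|+r+K/(\beta\lambda\omega)$. By the definition of $c$,
\[
K|\delta g+e_0|\le\frac{K\sigma}{\beta}\Big(a|Q^*|+\frac{a^3|H|}{2}\Big)
+\frac K{\beta\omega}=\lambda r+\frac K{\beta\omega}=\dot b+\lambda b\le\dot b+pb .
\]
In both cases the lemma yields
\begin{equation}\label{eq:xb}
|x(t)|\le\exp(-\lambda t)|x(0)|+r+\Oh(1/\omega).
\end{equation}

We have $|x(0)|\le R$ and $|z(0)|\le(\sigma-\kappa)/2$. So for large $\omega$,
\eqref{eq:z} and \eqref{eq:xb} make both inequalities in \eqref{eq:box} strict on
$[0,T]$. By continuity the solution never reaches the boundary of the box, and
\eqref{eq:z} and \eqref{eq:xb} hold wherever it is defined.

\medskip
\emph{The three estimates.} Since $\theta-\theta^*=x+as$ and
$\theta(0)-\theta^*=x(0)$, \eqref{eq:xb} gives \eqref{eq:T1}. Let $D=ca+C/\omega$ be
its residual. As $D\ge a$, we have $|x(0)|\le RD/a$. Squaring \eqref{eq:T1} gives
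\[
|y(t)-Q^*|\le\exp(-2\lambda t)|y(0)-Q^*|+\frac{|H|}{2}\Big(1+\frac{2R}{a}\Big)D^2,
\]
and \eqref{eq:T2} follows, with a larger $C$, from $D^2\le2c^2a^2+2C^2/\omega^2$.

Finally, $\tilde\Gamma=-z/(H(1+z))$ is a Lipschitz function of $z$ on the box, so
\eqref{eq:z} gives
\begin{equation}\label{eq:exact}
\tilde\Gamma(t)=\frac{1+z(0)}{1+\exp(-\omega_rt)z(0)}\,
\exp(-\omega_rt)\tilde\Gamma(0)+\Oh(1/\omega).
\end{equation}
The fraction lies between $1$ and $1+z(0)=1/(H\Gamma(0))$. If
$|\tilde\Gamma(0)|\le\omega^{-1/2}$, replacing it by $1$ costs at most
$|z(0)\tilde\Gamma(0)|=\tilde\Gamma(0)^2/|\Gamma(0)|\le2|H|/\omega$. This proves
\eqref{eq:T3}.

\subsection*{B. Avoidance of Zeno Behavior}

If $x(0)=0$, then $x_\av\equiv0$ and the average trigger never fires. Otherwise
$\hat G_\av$ never vanishes, by \eqref{eq:two}. Between events, \eqref{eq:av} and
\eqref{eq:two} give $|\dot e_\av|\le B|\hat G_\av|$, where
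$B=(\omega_r+2\mu)|\tilde\Gamma(0)|+2\mu/|H|$. An inter-event time $\tau$ therefore
satisfies
\[
\sigma\exp(-2\mu\tau)|\hat G_\av(t_k)|\le\sigma|\hat G_\av(t_{k+1})|
=\beta|e_\av(t_{k+1}^-)|\le\beta B\tau|\hat G_\av(t_k)| .
\]
So $\tau\exp(2\mu\tau)\ge\sigma/(\beta B)$, which bounds $\tau$ below independently
of $k$.

For the measured trigger with $\epsilon=1/\omega$, the error must grow from $0$ to at
least $1/(\beta\omega)$ between events. In the box its derivative is $\Oh(\omega)$,
so events are at least $1/(C\omega^2)$ apart.

In both cases, and in the closed loop driven by $e=e_\av$, the state is bounded and
events do not accumulate. The solutions therefore exist for all $t\ge0$.
\hfill$\square$

\begin{remark}\label{rem:quad}
If the full estimate $asy$ replaces \eqref{eq:G}, then $g$ gains the term
$asHx^2/2$. The bracketed terms keep the form required by Lemma~\ref{lem}, so the
result under (E1) is unchanged. Under (E2), the bound on $K|\delta g|$ in the box
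grows by $\lambda r'$, where $r'=\kappa(R+r+1)^2/((1-\sigma)a)$. The same proof then
gives the estimates with $ca+r'$ in place of $ca$, provided that $r'<1$. This holds
for all sufficiently large $\beta$.
\end{remark}

\end{document}
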